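# Grenander–Stone estimator: when does cross-validation accept a true order constraint?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grenander–Stone estimator mixes the empirical and isotonic estimators of a discrete distribution with a weight chosen by leave-one-out cross-validation. The weight of a false constraint is known to vanish. In this paper we ask whether a true constraint is accepted, that is, whether the estimator ends up equal to the Grenander estimator. First, we derive its limit law for isotonic distributions over a countable directed acyclic graph and show that ties prevent consistent selection. Second, for regular decreasing tails heavier than geometric we prove that selection is consistent. The unrestricted weight then converges to $2-3/(\alpha+2)$, where $\alpha\in(1,\infty]$ is the tail index, and extrapolating past the Grenander estimator reduces the loss. Third, we show that almost sure selection has a sharp threshold at the tail $\exp(-c_*j/\log^2j)$, and we identify $c_*$. Selection fails for geometric tails and is restored for sufficiently light ones.

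## 1 Introduction

This work is motivated by results on stacked constrained estimators and on model selection by cross-validation. Jankowski and Wellner (2009) studied the Grenander estimator of a decreasing probability mass function (p.m.f.). Stone (1974) used leave-one-out cross-validation to mix the empirical estimator with a fixed p.m.f. The two ideas were combined in Pastukhov (2022a) and, for general partial orders, in Pastukhov (2022b). These papers show that the weight of the Grenander estimator tends to zero almost surely when the true p.m.f. is not isotonic. They do not determine the weight in the isotonic case, and they leave the general limit law in that case open.

Leave-one-out cross-validation is typically inconsistent for choosing between two correct models, cf. Stone (1977) and Shao (1993). Consistency results for larger validation sets are given in Yang (2007) and Celisse (2014). Yang's theorem needs a growing validation set and two losses that differ to first order. Neither condition holds for a strictly decreasing p.m.f. in our problem. To our knowledge, it has not been asked whether cross-validation nevertheless recognises the constraint.

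Our proofs use Stein's identity for isotonic regression, as in Meyer and Woodroofe (2000). They also use a Gaussian sequence with linear drift, which appears as the limit of isotonic estimators on a critical grid in Tang, Banerjee and Kosorok (2012).

### 1.1 Notation

Let $\mathcal S$ be a countable partially ordered set. Throughout, $p$ is an isotonic p.m.f. with $p_j>0$ for all $j\in\mathcal S$. Let $x$ be the frequency vector of the first $n\ge2$ terms of an i.i.d. sequence from $p$, and let $e_j$ be the $j$-th unit vector.

For a vector $y$ indexed by a subset of $\mathcal S$, let $\Pi y$ be its $\ell_2$-projection onto the isotonic cone of the induced order, and let $R(y)=y-\Pi y$. The restriction of $y$ to a set $V$ is $y_V$, and $\|\cdot\|$ is the $\ell_2$-norm. The empirical and Grenander estimators are $\hat p_n=x/n$ and $\hat g_n=\Pi x/n$. Both are p.m.f.s, since only finitely many elements lie above any given one.

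On $\mathbb N=\{0,1,\dots\}$, isotonic means nonincreasing, and a *block* of $y$ is a maximal interval on which $\Pi y$ is constant.

### 1.2 Statement of the problem

Let $\phi_n(\beta)=\beta\hat g_n+(1-\beta)\hat p_n$, and let $\phi_n^{\backslash j}(\beta)$ be the same estimator computed from $x-e_j$. For the losses $L_1$ and $L_2$ the criteria are
$$CV_d(\beta)=\frac1n\sum_jx_j\|e_j-\phi_n^{\backslash j}(\beta)\|_d^d,\qquad d=1,2.$$
The Grenander–Stone estimator is $\hat\phi_n=\phi_n(\hat\beta_n)$, where $\hat\beta_n$ minimises $CV_d$ over $[0,1]$. We take the largest minimiser. Pastukhov (2022b) takes the smallest; among the asymptotic results below this matters only for the $L_1$ loss in Theorem 6.

We call selection *consistent* if $\mathbb P(\hat\phi_n=\hat g_n)\to1$. We call it *strongly consistent* if, almost surely, $\hat\phi_n=\hat g_n$ for all large $n$. The problem is to find the distributions for which these properties hold.

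### 1.3 Contribution of the paper

We obtain the limit law of $\hat\phi_n$ on any countable graph. For strictly decreasing distributions with regular tails we solve the selection problem, except at the threshold itself. We also find the limit of the unrestricted weight and the exact exponent of the probability of wrong selection.

### 1.4 Organisation of the paper

Section 2 reduces selection to the sign of one statistic. Section 3 treats general graphs, and Sections 4 and 5 treat heavy and light tails. Section 6 is a discussion. The proofs are in the supplementary material.

## 2 A sign criterion for the mixture parameter

Let $w_j(x)=R_j(x)-R_j(x-e_j)$, and define
$$T(x)=\sum_jx_jR_j(x-e_j),\qquad A(x)=\|R(x)\|^2,\qquad B(x)=\sum_jx_jw_j(x).$$
We write $T_n,A_n,B_n$ for their values at sample size $n$. The first theorem recasts the formulas of Pastukhov (2022b, Theorem 1).

**Theorem 1.** *Let $a_n=\sum_jx_j\|R(x-e_j)\|^2$ and $b_n=a_n-(n-1)T_n$. Up to terms free of $\beta$,*
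$$CV_1(\beta)=\frac{2\beta T_n}{n(n-1)},\qquad CV_2(\beta)=\frac{a_n\beta^2-2b_n\beta}{n(n-1)^2}.$$
*Moreover, $0\le w_j\le1$, $T=A-B$ and $|\sqrt{a_n/n}-\sqrt{A_n}|\le1$. For both losses, $\hat\phi_n=\hat g_n$ if and only if $T_n\le0$.*

## 3 Asymptotic distribution over a general graph

Let $(\zeta_j)$ be independent standard normal variables, and let $Y_j=\sqrt{p_j}\zeta_j-p_j\sum_i\sqrt{p_i}\zeta_i$. Then $\sqrt n(\hat p_n-p)\to Y$ in distribution in $\ell_2$ (Jankowski and Wellner, 2009).

The level sets $V$ of $p$ are finite; let $p_V$ be the value of $p$ on $V$. Define the vector $Q$ by $Q_V=R(Y_V)$. Let $D_V$ be $|V|$ minus the number of distinct values of $\Pi(Y_V)$, and put $B_\infty=\sum_Vp_VD_V\le1$.

**Theorem 2.** *We have $\sqrt n(\hat\phi_n-p)\to Y-\beta_\infty Q$ in distribution in $\ell_2$, where, on $\{Q\ne0\}$,*
$$\beta_\infty=1\{B_\infty\ge\|Q\|^2\}\ \text{ for }L_1,\qquad \beta_\infty=\min\{1,B_\infty/\|Q\|^2\}\ \text{ for }L_2.$$
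*If $p_i=p_j$ for two distinct comparable elements, then $\liminf_n\mathbb P(\hat\phi_n\ne\hat g_n)>0$.*

Without such ties $Q=0$, and the three estimators agree to first order. On a finite graph they are then eventually equal. On an infinite graph the selection depends on the tail.

## 4 Consistency of selection for heavy tails

From now on $\mathcal S=\mathbb N$ and $p$ is strictly decreasing. Put $h_j=\log(p_j/p_{j+1})$.

**Assumption 3.** *We have $h_j\to0$ and $jh_j\to\alpha\in(1,\infty]$, and the function $s\mapsto h_{\lfloor s\rfloor}$ is regularly varying with index $-\theta$.*

Necessarily $0\le\theta\le1$, and $\theta<1$ implies $\alpha=\infty$. Examples are $p_j\propto(j+1)^{-\alpha}$, $p_j\propto\exp(-j^b)$ with $0<b<1$, and $p_j\propto\exp\{-cj/\log^2(j+10)\}$.

About $t_k=1/(p_kh_k^2)$ observations are needed to order the cells $k$ and $k+1$. Let
$$k(n)=\min\{k:t_k\ge n\},\qquad M_n=1/h_{k(n)}.$$
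For independent standard normal $(\zeta_i)_{i\in\mathbb Z}$ define
$$\Delta=\sup_{r,s\ge1}\frac2{r+s}\Big(\frac{\zeta_1+\dots+\zeta_s}s-\frac{\zeta_{1-r}+\dots+\zeta_0}r\Big),\qquad c_*=\mathbb E\Delta^2.$$
Letting $r,s\to\infty$ shows that $\Delta\ge0$. The term $r=s=1$ gives $c_*\ge1$, and summing over all terms gives $c_*\le\sum_{r,s}2/\{rs(r+s)\}<\infty$. Finally, put
$$\omega=\frac{\alpha-1}{\alpha+2},\qquad K=\frac{\mathbb E\Delta^{2\omega}}{(1-1/\alpha)(1+\omega)},$$
so that $\omega=1$ and $K=c_*/2$ when $\alpha=\infty$.

**Theorem 4.** *Under Assumption 3, selection is consistent. In probability,*
$$\frac{T_n}{M_n^3}\to-\omega K,\qquad \frac{b_n}{a_n}\to1+\omega=2-\frac3{\alpha+2}.$$
*Furthermore, uniformly for bounded $\beta$,*
$$\|\hat p_n-p\|^2-\|\phi_n(\beta)-p\|^2=\frac{KM_n^3}{n^2}\big\{2(1+\omega)\beta-\beta^2+o_p(1)\big\}.\tag{1}$$

The ratio $b_n/a_n$ minimises $CV_2$ over the whole real line, and by (1) it converges to the best weight. With probability tending to one, $\phi_n(b_n/a_n)$ therefore has a smaller loss than the Grenander estimator. For $\alpha=\infty$ the best combination is the reflection $2\hat g_n-\hat p_n$. Its gain over $\hat p_n$ is asymptotically $4/3$ times that of $\hat g_n$. These gains are of second order. Negative entries can be removed by projecting onto the simplex, which does not increase the loss.

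**Theorem 5.** *Let Assumption 3 hold.*

*(i) If $\theta<1$, then $\mathbb P(\hat\phi_n\ne\hat g_n)=\exp\{-(1+o(1))\sqrt{c_*M_n}\}$.*

*(ii) If $\limsup_jh_j\log^2j<c_*$, then selection is strongly consistent.*

*(iii) If $\liminf_jh_j\log^2j>c_*$, then almost surely $\hat\phi_n\ne\hat g_n$ infinitely often.*

The square root has the following explanation. About $M_n$ cells near $k(n)$ contribute $-c_*M_n^3/2$ to $T_n$. The cheapest way to cancel this is a single inversion, of size $v=\sqrt{c_*M_n^3}$, between two earlier adjacent cells. Such an inversion has probability about $e^{-v/M_n}$.

## 5 Consistency of selection for light tails

**Theorem 6.** *Let $\rho_j=p_{j+1}/p_j$, and assume that $\rho=\sup_j\rho_j<1$. Selection is consistent if and only if $\rho_j\to0$. It is strongly consistent if $\sum_j\rho_j^2<\infty$. If the series diverges, then almost surely $\hat\phi_n\ne\hat g_n$ infinitely often.*

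The table lists examples from the lightest tail to the heaviest.

| $p_j$ proportional to | Consistent | Strongly consistent |
|---|---|---|
| $2^{-j}/j!$ | yes | yes |
| $2^{-j}/\sqrt{j!}$ | yes | no |
| $\rho^j$ | no | no |
| $\exp\{-cj/\log^2(j+10)\}$, $c>c_*$ | yes | no |
| $\exp\{-cj/\log^2(j+10)\}$, $0<c<c_*$ | yes | yes |
| $\exp(-j^b)$, $0<b<1$, or $(j+1)^{-\alpha}$, $\alpha>1$ | yes | yes |

## 6 Discussion and future directions

Leave-one-out cross-validation can identify the better of two estimators that agree to first order. For heavy tails it does so because many cells are close to being resolved at every sample size. By Theorems 2 and 6, selection is inconsistent in all three isotonic models simulated in Pastukhov (2022b).

We have not treated the boundary case $h_j\log^2j\to c_*$ or irregular sequences $h_j\to0$. Another direction is to find the limit of the unrestricted weight on multidimensional grids.

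## SUPPLEMENTARY MATERIAL

## Proofs of all results

We begin with auxiliary results. The first lemma collects standard facts, cf. Robertson, Wright and Dykstra (1988).

**Lemma 7.**

*(i) We have $\langle y,R(y)\rangle=\|R(y)\|^2$, $\nabla\|R\|^2=2R$ and $\|R(y)-R(y')\|^2\le\langle R(y)-R(y'),y-y'\rangle$. For isotonic $f$, $\langle f,R(y)\rangle\le0$ and $\|R(y)\|\le\|y-f\|$.*

*(ii) We have $\inf y\le\Pi y\le\sup y$. If the regressions on the pieces of a partition together form an isotonic vector, this vector is $\Pi y$.*

*(iii) On a finite set, $R$ is positively homogeneous and unchanged by adding a constant. Near almost every $y$, the map $\Pi$ is averaging over the level sets of $\Pi y$.*

*(iv) On an interval of integers, $\min_{i\le j}y_i\le(\Pi y)_j\le\sup_{l\ge j}y_l$, and a finite block $[i,l]$ has $y_i\le y_l$. Restricting $y$ to an interval that contains a block preserves this block and its value. The cells $j,j+1$ of a finite interval lie in different blocks if and only if every average of $y$ over an interval ending at $j$ exceeds every average over an interval starting at $j+1$.*

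**Proof.** Part (i) holds for projections onto closed convex cones. Part (ii) follows from truncation and from minimising on each piece. For (iii), $\Pi y$ is the average of $y$ on each level set. If distinct subsets have distinct averages, continuity makes this partition locally constant. Part (iv) is read off the least concave majorant of the cumulative sums. ∎

We shall often use the following consequence of (ii). If counts are cut into intervals, and every count in one interval exceeds every count in the later ones, then $R$ and $w$ can be computed on each interval separately. In particular, $T$ is additive over the intervals.

Put $\Lambda(y,\mu)=y\log(y/\mu)-y+\mu$, and recall that $\Lambda(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$.

**Lemma 8.**

*(i) If $X$ is Poisson with mean $\mu$, then $\mathbb P(\Lambda(X,\mu)\ge z)\le2e^{-z}$. Hence $\mathbb Ee^{(1-\varepsilon)\Lambda(X,\mu)}\le2/\varepsilon$ for $0<\varepsilon<1$.*

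*(ii) For independent Poisson processes $N,N'$ with rates $q>q'$,*
$$\mathbb P(N'(t)\ge N(t)\text{ for some }t\ge s)\le e^{-s(\sqrt q-\sqrt{q'})^2}.$$

*(iii) Let $G$ be a finite interval with $|G|\ge2$. Let $\mu$ be positive on $G$, with $\log(\mu_j/\mu_{j+1})\ge h>0$ and $(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})^2\ge d$. If $y\ge0$ on $G$ and $\Pi y$ is a positive constant, then*
$$\sum_{j\in G}\Lambda(y_j,\mu_j)\ge\max\{\sqrt2\,h\|R(y)\|,\ |G|d/6\}.$$

**Proof.** Part (i) is Chernoff's bound. Part (ii) is the maximal inequality for the martingale $(q/q')^{(N'(t)-N(t))/2}e^{t(\sqrt q-\sqrt{q'})^2}$.

For (iii), sort $y$ into nonincreasing order by adjacent swaps. Each inverted pair is swapped once, and the swap lowers $\sum\Lambda$ by at least $h$ times the difference of the pair. Since $\Lambda\ge0$,
$$\sum\Lambda(y_j,\mu_j)\ge h\sum_{i<l}(y_l-y_i)_+.$$
The vector $f_j=(\min_{i\le j}y_i+\max_{l\ge j}y_l)/2$ is nonincreasing, and
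$$4(y_j-f_j)^2\le\max_{i\le j}(y_j-y_i)_+^2+\max_{l\ge j}(y_l-y_j)_+^2.$$
Thus $\|R(y)\|^2\le\frac12\sum_{i<l}(y_l-y_i)_+^2$, which gives the first bound.

Next, with $\bar y$ the value of $\Pi y$,
$$\sum\Lambda(y_j,\mu_j)=\sum\Lambda(y_j,\bar y)+\sum\Lambda(\bar y,\mu_j)-\sum R_j(y)\log(\mu_j/\bar y).$$
By Lemma 7(i) this is at least $\sum(\sqrt{\bar y}-\sqrt{\mu_j})^2$. There are at least $|G|/3$ disjoint adjacent pairs, and each contributes at least $d/2$. ∎

**Lemma 9.** *Let $\delta>0$ and $y_i=\zeta_i-\delta i$, $i\in\mathbb Z$. As a finite window grows in both directions, the residual at $0$ and the size of the block of $0$ are almost surely eventually constant. Their limits $r_\delta$ and $\nu_\delta$ satisfy*
$$\mathbb E(1-1/\nu_\delta)=\mathbb E\zeta_0r_\delta=\mathbb P(\Delta>\delta),\qquad \mathbb Er_\delta^2=\mathbb E\big[(1-\delta^2/\Delta^2)1\{\Delta>\delta\}\big].$$

**Proof.** Almost surely only finitely many pairs $i\le0\le l$ have $y_i\le y_l$, so stabilisation follows from Lemma 7(iv). The residuals at $0$ are dominated by $\sup_{i\le0\le l}(y_l-y_i)$, which has all moments. Stein's identity and Lemma 7(iii) give $\mathbb E\zeta_0r_\delta=\mathbb E(1-1/\nu_\delta)$.

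On $\{1,\dots,q\}$, let $f_q(\delta)=\mathbb E\|R(y)\|^2/q$. Let $q\pi_q(\delta)$ be the expected number of adjacent pairs in a common block. Dominated convergence gives $f_q\to\mathbb Er_\delta^2$ and $\pi_q\to\mathbb E(1-1/\nu_\delta)$. The centres of adjacent intervals of lengths $r,s$ are $(r+s)/2$ apart. Hence the last assertion of Lemma 7(iv) also gives $\pi_q\to\mathbb P(\Delta>\delta)$.

By Lemma 7(i) and Stein's identity,
$$\delta f_q'(\delta)=\tfrac2q\mathbb E\langle R(y),y-\zeta\rangle=2f_q(\delta)-2\pi_q(\delta).$$
Since $0\le f_q\le1$, it follows that $f_q(\delta)=2\delta^2\int_\delta^\infty\pi_q(v)v^{-3}dv$. Letting $q\to\infty$ completes the proof. ∎

### Poisson sampling

Let the observations arrive at the jumps $\tau_1,\tau_2,\dots$ of an independent unit-rate Poisson process. The counts $x_j(t)$ are then independent Poisson processes with rates $p_j$, and $T_n=T(x(\tau_n))$.

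In the next two lemmas Assumption 3 holds, and $c,C$ are positive constants depending only on $p$. Choose $1<\alpha'<\alpha''<\alpha$. For large $i\le j$ we have $p_i/p_j\ge(j/i)^{\alpha''}$. Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give $\frac12(j/i)^{-1/4}\le h_i/h_j\le2(j/i)^{\alpha'}$. Therefore, with $\gamma=\alpha'/\alpha''<1$,
$$c(p_i/p_j)^{-1/4}\le h_i/h_j\le C(p_i/p_j)^\gamma\qquad(0\le i\le j).\tag{2}$$
Since $p_j\le C(p_j-p_{j+1})/h_j$, we also get
$$\sum_{j\ge i}p_j\le\frac{Cp_i^\gamma}{h_i}\int_0^{p_i}v^{-\gamma}dv\le\frac{Cp_i}{h_i}.\tag{3}$$
Note that $t_k\to\infty$ and $t_{k+1}/t_k\to1$.

Let $k\to\infty$, put $M=1/h_k$, and let $I$ be a deterministic closed interval with both end points $(1+o(1))t_k$. For $t\in I$ put
$$u_j=p_j/p_k,\qquad \mu_j=tp_j\sim M^2u_j,\qquad \delta_j=h_j\sqrt{\mu_j},\qquad d_j=(\sqrt{\mu_j}-\sqrt{\mu_{j+1}})^2.$$
All estimates below are uniform in $t\in I$. By (2),
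$$d_j\asymp\delta_j^2\ge c\min\{u_j^{1/2},u_j^3\}.\tag{4}$$
Let $\eta=0.01$, and split $J=\{j:u_j\le M^2\}$ into
$$J_1=\{M^\eta<u_j\le M^2\},\quad J_2=\{M^{-\eta}\le u_j\le M^\eta\},\quad J_3=\{u_j<M^{-\eta}\}.$$
By (2) and (3), $\sum_J\mu_j\le M^6$ for large $k$. In particular, $|J_1\cup J_2|\le M^6$. We need two further facts.

(a) If $u_j\to u\in(0,\infty)$, then $k/j\to u^{1/\alpha}$. Hence $Mh_j\to u^{1/\alpha}$ and $\delta_j^2\to u^{1+2/\alpha}$.

(b) Uniformly over $j\in J$ with $j\le k$, we have $Mh_j\ge1-o(1)$, and $Mh_j\to1$ if $\theta<1$. For $\theta>0$ the inequality follows from Potter's bounds. For $\theta<1$ we have $kh_k/\log M\to\infty$, so these indices satisfy $j\sim k$.

Let $\mathcal H(v)$ be the event that $x_j(t)>\max_{l>j}x_l(t)$ for all $t\in I$ and all $j$ with $u_j>v$.

**Lemma 10.** *For $v\in\{M^\eta,M^2\}$, we have $\mathbb P(\mathcal H(v)^c)\le CM^2e^{-c\sqrt v}$.*

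**Proof.** Let $r$ be the last index with $u_r>v$; if there is none, the claim is trivial. For $j\le k$, (2) gives $u_j-u_{j+1}\ge c/M$. By Lemma 8(ii) and (4), the probability that $x_{j+1}(t)\ge x_j(t)$ for some $j<r$ and $t\in I$ is at most
$$\sum_{j<r}e^{-c\sqrt{u_j}}\le CM\int_v^\infty e^{-c\sqrt u}du.$$
Next, split the cells after $r$ greedily into groups of mass at most $p_{r+1}$. By (2) and (3), at most $C/h_{r+1}\le CM^{3/2}$ groups are needed. The total count of a given group reaches $x_r(t)$ during $I$ with probability at most $e^{-c\sqrt v}$. ∎

Put $\Psi(x)=(A(x),B(x),t_k\langle p,R(x)\rangle)$.

**Lemma 11.** *In probability, $M^{-3}\Psi(x(t))\to K(1,1+\omega,-\omega)$ uniformly in $t\in I$. Moreover,*
$$\mathbb P\big(T(x(t))\ge0\text{ for some }t\in I\big)\le\exp\{-(1-o(1))\sqrt{2\omega KM}\}.\tag{5}$$

**Proof.** In Steps 1–4 we fix $t\in I$ and a small $\varepsilon>0$. We write $x=x_J(t)$, $R=R(x)$, $w=w(x)$ and $\xi=x-\mu$. A probability is called *negligible* if it is $O(\exp(-M^{0.51}))$.

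*Step 1: localisation.* Let $m=\lfloor M^{0.3}\rfloor$, $\lambda=M^{0.26}$ and $z_j=|\sqrt{x_j}-\sqrt{\mu_j}|$. Let $\Omega$ be the event that $z_j\le\lambda$ for all $j\in J$. We have $\mathbb P(z_j>\lambda)\le2\mu_je^{-\lambda^2}$. For $\mu_j\ge1$ this follows from Lemma 8(i), and for $\mu_j<1$ from $\mathbb P(x_j\ge\lambda^2)\le(e\mu_j/\lambda^2)^{\lambda^2}$. Thus $\mathbb P(\Omega^c)$ is negligible.

For $j\in J_2$ let $W_j=[j-m,j+m]$. By (2), $u_0\ge cM$, and $h_i\le CM^{-0.98}$ whenever $M^{-2\eta}\le u_i\le M^{2\eta}$. Hence $W_j\subset J$ and $\mu_i\sim\mu_j$ uniformly on $W_j$. This forces $i\sim j$ and $h_i\sim h_j$. Consequently $\sqrt{d_i}\ge\delta_j/3\ge cM^{-0.015}$ on $W_j$.

On $\Omega$, if $i\le j\le l$ are in $J$ and $l-i>m$, then
$$\sqrt{x_i}-\sqrt{x_l}\ge m\delta_j/3-2\lambda>2.$$
Also $x_j>1$, so the block of $j$ is finite, both for $x$ and for $x-e_j$. By Lemma 7(iv), both blocks lie in $W_j$. Thus, on $\Omega$, $R_j$ and $w_j$ equal their versions $\tilde R_j,\tilde w_j$ computed from $x_{W_j}$.

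*Step 2: the cells in $J_2$.* Let $\Omega_j=\{z_i\le\lambda\text{ for all }i\in W_j\}$ and
$$X_j=1_{\Omega_j}(\tilde R_j^2,\ x_j\tilde w_j,\ \xi_j\tilde R_j).$$
For $i<l$ in $W_j$ and $y\ge-(l-i)\delta_j/3$, Lemma 8(i) gives
$$\mathbb P(\sqrt{x_l}-\sqrt{x_i}\ge y)\le4\exp\{-(y+(l-i)\delta_j/3)^2/4\}.\tag{6}$$
Let $Z_j$ be the maximum of $x_l-x_i$ over $i<l$ in $W_j$ with $i\le j\le l$. By Lemma 7(iv), $|\tilde R_j|\le(Z_j)_+$ and $0\le\tilde w_j\le1\{Z_j\ge0\}$. On $\Omega_j$, all $\sqrt{x_i}$ in the window are at most $\frac32\sqrt{\mu_j}$. Summing (6) over the pairs gives, for $y\ge0$,
$$\mathbb P(\Omega_j,\ Z_j\ge3y\sqrt{\mu_j})\le C(1+\delta_j^{-2})e^{-\delta_j^2/36-y^2/4}.$$
Also $|\xi_j|\le3\sqrt{\mu_j}z_j$ on $\Omega_j$. Therefore the coordinates of $X_j/\mu_j$ have sub-exponential norm at most $C\log(2+1/\delta_j)$. Using (4), and Cauchy–Schwarz for the third coordinate, we also get
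$$\mathbb E\|X_j\|/\mu_j\le C\log(2/u_j)\ \text{ if }u_j\le1,\qquad \mathbb E\|X_j\|/\mu_j\le Ce^{-c\sqrt{u_j}}\ \text{ if }u_j\ge1.\tag{7}$$

Suppose that $u_j\to u\in(0,\infty)$, and put $\delta^2=u^{1+2/\alpha}$. By (a), the variables $(x_{j+i}-\mu_j)/\sqrt{\mu_j}$ converge jointly in law to $\zeta_i-\delta i$ on any fixed window. By (6) with $y=-1$, the sizes of the blocks of $j$ in $x_{W_j}$ and $x_{W_j}-e_j$ are tight. Lemma 7(iii)–(iv) now shows that $X_j/\mu_j$ converges in law to $(r_\delta^2,1-1/\nu_\delta,\zeta_0r_\delta)$. The means converge by the sub-exponential bound.

Further, $\mu_j/M^3\sim(u_j-u_{j+1})/(Mh_j)$ on $J_2$, and $1/(Mh_j)\le C\max\{u_j^{-\gamma},u_j^{1/4}\}$. By (7) and dominated convergence of the Riemann sums,
$$M^{-3}\sum_{J_2}\mathbb EX_j\to\int_0^\infty\mathbb E(r_\delta^2,\,1-1/\nu_\delta,\,\zeta_0r_\delta)\,u^{-1/\alpha}du=K(1,1+\omega,1+\omega).$$
The last equality uses Lemma 9, the substitution $u^{1-1/\alpha}=\delta^{2\omega}$, and
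$$\int_0^\Delta(1-\delta^2/\Delta^2)\,d(\delta^{2\omega})=\Delta^{2\omega}/(1+\omega).$$

Since $h_j\ge cM^{-1.01}$ on $J_2$, we have $|J_2|\le M^{1.02}$. Split $J_2$ into residue classes modulo $2m+1$. Each class has at most $q=M^{0.73}$ terms $X_j$. They are independent, with sub-exponential norms at most $\sigma=M^{2.02}$. Bernstein's inequality bounds the probability of a deviation $y$ in one coordinate of their sum by
$$2\exp[-c\min\{y^2/(q\sigma^2),\,y/\sigma\}].$$
For $y=\varepsilon M^3/(2m+1)$ the exponent is of order $M^{0.63}$. Hence, except with negligible probability, each coordinate of
$$M^{-3}\sum_{J_2}(R_j^2,\ x_jw_j,\ \xi_jR_j)\tag{8}$$
is within $2\varepsilon$ of the corresponding coordinate of $K(1,1+\omega,1+\omega)$.

*Step 3: the cells in $J_3$.* On $\Omega$, all blocks meeting $J_3$ lie in $J_3^+=J_3\cup W_{\max J_2}$. Apply Lemma 7(i) to their union with $f=\mu$. This shows that the sums of $R_j^2$, $x_jw_j$ and $|\xi_jR_j|$ over $J_3$ are each at most $\sum_{J_3^+}U_j$, where
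$$U_j=(\xi_j^2+x_j)1\{z_j\le\lambda\}.$$
By (2) and (3), $\sum_{J_3^+}\mu_j\le CM^{3-\eta(1-\gamma)}=o(M^3)$.

We claim that $\mathbb EU_je^{U_j/M^2}\le C\mu_j$. If $\mu_j\ge1$, use Cauchy–Schwarz, $\mathbb EU_j^2\le C\mu_j^2$, the bound $U_j\le CM^{1.99}(z_j^2+1)$ and Lemma 8(i). If $\mu_j<1$, use $U_j\le C\lambda^4\le M^2$ and $\mathbb EU_j\le2\mu_j$. It follows that $\mathbb Ee^{U_j/M^2}\le1+C\mu_j/M^2$, and so
$$\mathbb P\Big(\sum_{J_3^+}U_j\ge\varepsilon M^3\Big)\le e^{-\varepsilon M+o(M)}.$$

*Step 4: the cells in $J_1$.* On $\mathcal H(M^\eta)$ we have $R_j=w_j=0$ on $J_1$. Also $t\langle p,R\rangle=A-\langle\xi,R\rangle$. By Steps 2–3 and Lemma 10, any fixed deviation of $M^{-3}\Psi(x)$ from $K(1,1+\omega,-\omega)$ therefore has probability smaller than every power of $1/M$.

For (5) we need a sharper bound. On $\Omega$, all blocks meeting $J_1$ lie in $J_1^+=J_1\cup W_{\min J_2}$. Let $h$ and $d$ be the minima of $h_j$ and $d_j$ on $J_1^+$. By (b) and (4), $h\ge(1-o(1))/M$ and $d\ge cM^{\eta/2}$. Let $F$ be the union of those blocks meeting $J_1$ that have at least two cells. Lemma 8(iii) gives
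$$(1-2\varepsilon)\sqrt2\,h\|R_{J_1}\|\le\sum_{j\in F}\{(1-\varepsilon)\Lambda(x_j,\mu_j)-\varepsilon d/6\}.$$
Exponentiate, sum over all subsets $F$ of $J_1^+$, and use independence and Lemma 8(i). For large $k$ this yields
$$\mathbb E\,1_\Omega e^{(1-2\varepsilon)\sqrt2h\|R_{J_1}\|}\le\big(1+2\varepsilon^{-1}e^{-\varepsilon d/6}\big)^{M^6}\le2.$$
By Steps 2–3, outside an event of negligible probability, $T(x)\ge0$ forces $\|R_{J_1}\|^2\ge(\omega K-5\varepsilon)M^3$. Since $\varepsilon$ is arbitrary, Markov's inequality gives the bound (5) for $x_J(t)$ at a fixed time.

*Step 5: uniformity in time.* The process $x_J(t)$ jumps at rate $\sum_Jp_j$. If it visits a set $\mathcal A$ during $I$, then it either jumps from a state in $\mathcal A$ or is in $\mathcal A$ at the end of $I$. Hence
$$\mathbb P(x_J(t)\in\mathcal A\text{ for some }t\in I)\le(1+M^6)\sup_{t\in I}\mathbb P(x_J(t)\in\mathcal A).$$
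Both bounds of Step 4 absorb this factor. Finally, on $\mathcal H(M^2)$ the statistics $\Psi$ and $T$ are the same for $x(t)$ and $x_J(t)$. This event fails with probability at most $CM^2e^{-cM}$. ∎

### Proofs of the theorems

**Proof of Theorem 1.** We have $(n-1)\phi_n^{\backslash j}(\beta)=x-e_j-\beta R(x-e_j)$. The formula for $CV_1$ follows because $\|e_j-f\|_1=2(1-f_j)$ for a p.m.f. $f$. The formula for $CV_2$ follows by expanding the square and using $\langle y,R(y)\rangle=\|R(y)\|^2$. The same identity gives $T=A-B$. Lemma 7(i) gives $0\le w_j\le1$ and $\|R(x-e_j)-R(x)\|\le1$, which implies the bound on $a_n$.

At $\beta=1$, both criteria have a derivative with the sign of $T_n$. So $\hat\beta_n=1$ exactly when $T_n\le0$. If $T_n>0$, then $A_n>0$, so that $\hat p_n\ne\hat g_n$ and $\hat\phi_n\ne\hat g_n$. ∎

**Proof of Theorem 2.** By Skorokhod's representation we may assume that $Y_n=\sqrt n(\hat p_n-p)\to Y$ almost surely in $\ell_2$. Fix $\varepsilon>0$ and let $U=\{j:p_j\ge\varepsilon\}$. For large $n$, the ranges of the counts on the level sets $V\subset U$ and on $U^c$ are strictly separated, in the same order as the values of $p$. By Lemma 7(ii), $R$ and $w$ can be computed on these pieces separately.

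For $V\subset U$, the vector $Y_V$ differs from $\sqrt{p_V}\zeta_V$ by a constant. Lemma 7(iii) then gives $R(x_V)/\sqrt n\to Q_V$, and $\sum_Vw_j=D_V$ for large $n$. On $U^c$,
$$\|R(x_{U^c})\|/\sqrt n\le\|(Y_n)_{U^c}\|,\qquad \sum_{U^c}x_jw_j/n\le\sum_{U^c}\hat p_{n,j}.$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we get $R(x)/\sqrt n\to Q$ and $B_n/n\to B_\infty$. By Theorem 1, $T_n/n\to\|Q\|^2-B_\infty$, and $b_n/a_n\to B_\infty/\|Q\|^2$ on $\{Q\ne0\}$.

Rescaling $\zeta_V$ rescales $Q_V$ and leaves $D_V$ unchanged. Conditioning on the direction of $\zeta_V$ and on the other coordinates, we see that $\mathbb P(\|Q\|^2=B_\infty,\,Q_V\ne0)=0$ for each $V$. Hence $\hat\beta_n\to\beta_\infty$ almost surely on $\{Q\ne0\}$. The limit law follows from $\sqrt n(\hat\phi_n-p)=Y_n-\hat\beta_nR(x)/\sqrt n$.

If some $V$ contains two comparable elements, then $\|Q_V\|$ is unbounded, while $B_\infty\le1$. Therefore $\liminf\mathbb P(T_n>0)\ge\mathbb P(\|Q\|>1)>0$. ∎

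**Proof of Theorem 4.** Take $k=k(n)$, so that $t_k\sim n$, and let $I=[n-n^{2/3},n+n^{2/3}]$. For large $k$ we have $t_k=M^2/p_k\ge kM^2\ge M^3$. Hence
$$\mathbb P(\tau_n\notin I)\le2e^{-cn^{1/3}}\le2e^{-c'M}.\tag{9}$$
Lemma 11 now gives $(A_n,B_n,n\langle p,R(x)\rangle)/M_n^3\to K(1,1+\omega,-\omega)$ in probability. The two limits follow from Theorem 1. The left side of (1), multiplied by $n^2$, equals $2\beta\{A_n-n\langle p,R(x)\rangle\}-\beta^2A_n$, which proves (1). ∎

Below we use the inequality of Kochen and Stone (1964): if $\sum_r\mathbb P(E_r)=\infty$, then
$$\mathbb P(E_r\text{ infinitely often})\ge\limsup_q\frac{\{\sum_{r\le q}\mathbb P(E_r)\}^2}{\sum_{r,s\le q}\mathbb P(E_r\cap E_s)}.$$

**Proof of Theorem 5.** *Statement (i).* Here $2\omega K=c_*$, so the upper bound follows from (5) and (9). We prove that
$$\mathbb P(T(x)>0)\ge\exp\{-(1+o(1))\sqrt{c_*M}\}\tag{10}$$
in two cases. In the first, $x$ is the frequency vector at sample size $n$, with $k=k(n)$ and $t=n$. In the second, $x=x_J(t)$ with $t\sim t_k$.

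Let $v=\sqrt{(c_*+\varepsilon)M^3}$, and let $i$ be the last index with $\mu_i\ge vM$. Then $i,i+1\in J_1$. By (b), $h_i\sim1/M$ and $\mu_i-\mu_{i+1}\sim v$. The two counts have standard deviations $O(M^{5/4})$. By Lemmas 10 and 11, with probability tending to one:

- every cell with $u_j>M^\eta$ has a larger count than all later cells;
- $T(x)\ge-(c_*/2+\varepsilon/4)M^3$;
- $x_i$ and $x_{i+1}$ are within $M^{1.4}$ of their means.

For such $x$, let $x'$ be obtained by swapping $x_i$ and $x_{i+1}$. Additivity of $T$ and a direct calculation for two cells give, for large $k$,
$$T(x')=T(x)+\tfrac12\{(x_i-x_{i+1})^2-x_i-x_{i+1}\}>0.$$
The swap is injective. Under both sampling schemes it multiplies the probability of a configuration by $e^{-h_i(x_i-x_{i+1})}=e^{-(1+o(1))v/M}$. Letting $\varepsilon\to0$ proves (10).

*Statement (ii).* Apply (5) to the intervals with end points $t_k$ and $t_{k+1}$, which cover a half-line. If $\theta>0$, then $M\ge k^{\theta/2}$ eventually. If $\theta=0$, then $\sqrt{2\omega KM}=\sqrt{c_*M}\ge(1+\varepsilon)\log k$ eventually, for some $\varepsilon>0$. In both cases the bounds are summable in $k$. By the Borel–Cantelli lemma, almost surely $T_n<0$ for all large $n$.

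*Statement (iii).* Here $\theta=0$, and $\sqrt{c_*/h_k}\le(1-\varepsilon)\log k$ eventually, for some $\varepsilon\in(0,1)$. Let $k_r=\lfloor r^{1+\varepsilon}\rfloor$ and $s_r=t_{k_r}$, and let $M$ and $J$ correspond to $k=k_r$. For large $r$ we have $\log(s_r/s_{r-1})\ge cr^\varepsilon/\log^2r$. The events
$$E_r=\{T(x_J(s_r)-x_J(s_{r-1}))>0\}$$
are independent. Since $s_r-s_{r-1}\sim t_{k_r}$, the bound (10) applies, and $\mathbb P(E_r)\ge1/r$ eventually.

Let $E_r'=E_r\cap\mathcal H(M^2)$, with $I=\{s_r\}$. By (10) and Lemma 10, $\mathbb P(E_r')\sim\mathbb P(E_r)$. Also $\mathbb P(E_r'\cap E_s')\le\mathbb P(E_r)\mathbb P(E_s)$ for $r\ne s$. The Kochen–Stone inequality shows that almost surely infinitely many $E_r'$ occur.

The expected total of $x_J(s_{r-1})$ is at most $M^6s_{r-1}/s_r$, which is summable. So almost surely $x_J(s_{r-1})=0$ for all large $r$. For such $r$, the event $E_r'$ implies $T(x(s_r))>0$. ∎

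**Proof of Theorem 6.** First, let $\sum\rho_j^2<\infty$. For $i<l$, the gambler's ruin formula shows that $x_l-x_i$ ever reaches $2$ with probability $(p_l/p_i)^2$. These probabilities sum to at most $\sum_i\rho_i^2/(1-\rho^2)$. Thus only finitely many pairs ever reach $2$, and for each pair $x_l-x_i\to-\infty$. Eventually, therefore, $x_l-1\le x_i$ for all $i<l$. By Lemma 7(iv), $R_l(x-e_l)\le0$ for all $l$, so $T_n\le0$.

Second, let $\rho_j\to0$. Fix $\kappa>0$, and let $r$ be the first index with $np_r\le\kappa$. The expected total count after $r$ is at most $\kappa\rho_r/(1-\rho)\to0$. By Chernoff's bound,
$$\sum_{i<r}\mathbb P(x_{i+1}\ge x_i)\le\sum_{l\ge0}\exp\{-(1-\sqrt\rho)^2\kappa\rho^{-l}\},\tag{11}$$
which is small for large $\kappa$. Hence $\mathbb P(\hat p_n=\hat g_n)\to1$.

For the converses, let $E_j$ be the event that, at Poisson time $\kappa/p_j$,
$$x_0>\dots>x_{j-1}\ge3,\qquad x_j=0,\qquad x_{j+1}=2,\qquad x_l=0\ \ (l>j+1).$$
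On $E_j$ we have $T=1$. By Lemma 8 and the sum in (11), a large fixed $\kappa$ makes the first condition have probability at least $1/2$ for all $j\ge1$. Independence of the cells gives
$$\mathbb P(E_j)\ge\tfrac14\kappa^2e^{-\kappa/(1-\rho)}\rho_j^2,\qquad \mathbb P(E_j\cap E_l)\le\kappa^4\rho_j^2\rho_l^2\quad(j\ne l).$$
If $\rho_j\not\to0$, the first bound rules out $\mathbb P(T_n>0)\to0$. If $\sum\rho_j^2=\infty$, the Kochen–Stone inequality shows that $T_n>0$ infinitely often with positive probability. This event is invariant under finite permutations of the observations, so its probability is one by the Hewitt–Savage law. ∎
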